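# The Sequencing Cost of Learning from Large Scale Screens

Claude

*Autonomous unpublished manuscript*

## Abstract

A high throughput screen assays many more cells than can be sequenced. Weinstein et al. argued that sequencing only the hits multiplies the effective sample size by about the inverse hit rate. We determine how much more any design can gain. Consider a model class of description length $H$, a hit rate $\pi$, an assay with noise variance $\sigma^2$, and $R$ rounds of library synthesis. We reach squared error $\varepsilon$ with order $H[(\pi/\varepsilon)^{1/R}+\sigma^2/\varepsilon]$ sequenced cells and order $H/\varepsilon$ screened cells, for every model class. In the worst case, no adaptive choice of libraries and sorting gates improves on this by more than logarithmic factors, provided the number of libraries is small compared with $H$. The gain from sequencing hits is thus the first step of a geometric progression. If cells can be assayed repeatedly, the noise term disappears at a polylogarithmic cost in assays. With $\log(1/\varepsilon)$ rounds, about $H$ sequenced cells then suffice at any noise level.

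---

Predicting the activity of a protein from its sequence requires data on many sequences. Stochastic synthesis and cell sorting make it possible to test millions of designs at once. Finding out which design was in a given cell is far more expensive, because the cell must be sequenced. The sequencing budget therefore fixes the size of the training set, and most of the screen goes unread.

Weinstein, Slabodkin, Gollub and Wood [1] showed that the choice of which cells to sequence matters a great deal. Their method, LeaVS, sequences only active cells and accounts for the rest through a generative model of the library. Their analysis is asymptotic, and concerns a regular parametric model and one fixed library. It leaves open the larger question behind their work. If the libraries, the sorting and the training are all designed together, how little sequencing does learning need?

In this article we answer that question up to logarithmic factors. A hit is informative because it contradicts the prediction that nothing is active. We show how to build libraries in which a sorter can isolate the cells that contradict *any* given prediction, without seeing their sequences. Repeating this makes the gain compound across rounds, and we prove that the resulting rate is optimal.

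## 1 Problem Setup and Approach

Let $\mathcal X$ be a finite set of sequences with a known distribution $p(x)$. Assaying a cell that carries $x$ returns $y\in[0,1]$, drawn independently from an unknown $p(y\mid x)$. We want to learn the map $f(x)=\mathbb E[Y\mid x]$ in the norm $\|u\|^2=\mathbb E_p[u(X)^2]$. Write
$$\pi=\mathbb E[Y],\qquad \sigma^2=\mathbb E[\mathrm{Var}(Y\mid X)]\le\pi .$$
For a binary assay, cells with $y=1$ are *hits*, the others are *misses*, and $\pi$ is the hit rate.

A *campaign* has $R$ rounds and uses three operations.

1. **Synthesize.** At the start of a round, make some libraries. A library is any distribution on $\mathcal X$, and it stays available in later rounds.
2. **Screen.** Draw a hidden $x$ from an available library, and observe its outcome $y$.
3. **Read.** Sequence a screened cell, revealing its $x$.

Every choice may be randomized and may depend on all earlier observations. In total the campaign uses at most $K$ libraries, $N$ screened cells and $n\le N$ reads. It ends with an estimate $\hat f$. It *learns a class to accuracy $\varepsilon$* if, for each $f$ in the class, $\|\hat f-f\|^2\le\varepsilon$ with probability at least $1/2$.

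Throughout, $c$ and $C$ are positive universal constants, and $\log$ is the natural logarithm.

**Baseline.** If $f$ lies in a class of $e^H$ maps, least squares on randomly chosen cells needs $O(H/\varepsilon)$ reads. The calculation in [1] suggests that reading only hits saves a factor of order $1/\pi$.

**Redesigning the library.** Given a current predictor $h$, we would like to read the cells for which $y$ is far from $h(x)$. The sorter cannot evaluate $h(x)$, since it does not know $x$. However, synthesis controls the distribution of $h(x)$ in each library. For a binary assay, we can look for hits in a library of predicted misses, and for misses in a library of predicted hits.

**Contributions.** We establish the following costs. Each entry is achievable for every class of $e^H$ maps. Each is also optimal in the worst case up to logarithmic factors, once $H$ exceeds $K$ by a polylogarithmic factor.

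| Campaign | Reads for accuracy $\varepsilon$ |
|---|---|
| No sorting | $H/\varepsilon$ |
| One round, or several rounds reading only hits | $H\pi/\varepsilon$ |
| $R$ rounds | $H[(\pi/\varepsilon)^{1/R}+\sigma^2/\varepsilon]$ |
| $R$ rounds, with repeated assays | $H(\pi/\varepsilon)^{1/R}$ |
| $\log(1/\varepsilon)$ rounds, with repeated assays | $H$ |

Every row uses $H/\varepsilon$ assays up to logarithmic factors, which is necessary in the worst case even if every cell is read. The upper bounds hold in finite samples and allow a misspecified model. We also show that, for *each* class of noiseless binary maps, the number of reads is determined by metric entropy up to logarithmic terms.

## 2 Related Work

We build on the screening model of [1] and on variational synthesis [2]. Jakobsen and Weinstein [3] also design libraries in a loop. They observe the pooled activity of each mixture and search for an optimum. We learn the whole map, and use far fewer libraries than the map has degrees of freedom.

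The closest theory concerns learning from counterexamples. It is well known that counterexamples give exponential savings in noiseless classification [4, 5, 6]. Głuch and Urbanke [7] learn a class of VC dimension $d$ from $d\,\mathrm{polylog}(1/\varepsilon)$ random counterexamples to $\mathrm{polylog}(1/\varepsilon)$ hypotheses, without knowing $p$. Balcan and Hanneke [8] study queries that request an example with a given label from a given set, which resembles sorting a designed library. They show that under label noise the saving is limited by the noise rate, as in our $\sigma^2$ term.

We go beyond these results in three ways. We find the exact exponent for each number of rounds, against campaigns that choose arbitrary libraries and see every outcome. We learn real-valued maps, with near-optimal numbers of reads and assays at once. We also show that repeated assays remove the noise barrier almost for free. Trade-offs between rounds and samples are known for other problems, including streaming linear programming [9] and multi-distribution learning [10].

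Selecting on residuals appears in local case-control sampling [11], where $x$ is visible, and in two-phase studies [12], where cheap covariates are visible. Metric entropy governs learning from arbitrary yes/no questions [13], whereas ordinary active learning of rare sets can need $1/\varepsilon$ labels [14].

Several tools are borrowed. Lemma 1 is a form of the folding construction that Hrubeš [15] used to bound the nonnegative rank of distance matrices. Combining squared-magnitude sampling with clipped multiplicative weights is due to Clarkson, Hazan and Woodruff [16], and our truncation bound follows Catoni [17]. The early discarding in Theorem 2 is in the spirit of Hoeffding races [18].

## 3 Method

### 3.1 Sorting by residual

Synthesis can weight cells by a function of $h(x)$, and sorting can weight them by a function of $y$. We therefore write the squared residual as a short sum of nonnegative products.

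**Lemma 1 (Factorization).** *For every $J\ge1$ there are $2J+1$ pairs of continuous functions $a_k,q_k:[0,1]\to[0,1]$, with $\sum_k a_k\le1$, such that $\kappa(u,v)=\sum_k a_k(u)q_k(v)$ satisfies*
$$(u-v)^2\le 2\kappa(u,v)\le (u-v)^2+\lambda,\qquad \lambda=4^{-J}.\tag{1}$$

The proof is in Appendix A.1. We take the smallest $J\ge 1$ with $\lambda\le n/N$. For a binary assay, two pairs give (1) with $\lambda=0$:
$$a_1(u)=\tfrac12(1-u)^2,\quad q_1(y)=y,\qquad a_0(u)=\tfrac12u^2,\quad q_0(y)=1-y.\tag{2}$$

Given a *reference* predictor $h:\mathcal X\to[0,1]$, we synthesize the libraries
$$p_k(x)=p(x)\,a_k(h(x))/\alpha_k,\qquad \alpha_k=\mathbb E_p[a_k(h(X))],$$
omitting any with $\alpha_k=0$. A *trial* picks library $k$ with probability $\alpha_k$, and does nothing with the remaining probability. It screens one cell from the chosen library and reads it with probability $q_k(y)$.

The probability that a trial reads $(x,dy)$ is
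$$p(x)\,p(dy\mid x)\,\kappa(h(x),y).\tag{3}$$
Cells are thus read essentially in proportion to their squared residual. With a binary assay and $h=0$, this is the LeaVS design: synthesize $p$ and read only hits.

### 3.2 Training

Let $\mathcal F$ be a countable class of maps $\mathcal X\to[0,1]$, with a prior $w$. We keep weights $w_s$ on $\mathcal F$, starting from $w_1=w$, and write $\bar g_s=\sum_g w_s(g)\,g$.

If trial $s$ reads $(x,y)$, define the linear functional
$$\xi_s(u)=\frac{u(x)\,(y-h(x))}{\kappa(h(x),y)}.$$
If it reads nothing, set $\xi_s=0$. By (3), $\xi_s(u)$ is unbiased for $\langle u,f-h\rangle$. Hence
$$\Delta_s(g)=\|g-h\|^2-\|\bar g_s-h\|^2-2\xi_s(g-\bar g_s)$$
is unbiased for $\|g-f\|^2-\|\bar g_s-f\|^2$. Its first two terms are computed from the library model and need no reads. We update
$$w_{s+1}(g)\propto w_s(g)\,e^{-\psi(\eta\Delta_s(g))},\qquad \eta=1/288,\tag{4}$$
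where $\psi$ clips its argument to $[-1,1]$.

### 3.3 Resynthesis

Set $\nu=\lfloor n/(2R)\rfloor$ and $h_1=0$.

1. In round $t$, synthesize the libraries for $h_t$ and run trials until $\nu$ cells have been read.
2. If $t<R$, pick a trial $s$ of round $t$ uniformly at random, and draw the next reference $h_{t+1}$ from $w_s$.
3. After all $R$ rounds, return to the libraries of the round that took the most trials. Run trials on them until $\lfloor n/2\rfloor$ more cells have been read. This needs no new synthesis.

The weights are never reset. We stop early if $N$ trials have been run. The output $\hat f$ is the average of $\bar g_s$ over all trials.

Each library reweights $p$ by a function of a single model's prediction. For example, suppose $p$ is a mixture of $W$ product distributions and $\mathcal F$ consists of decision trees with at most $W'$ leaves. Then each library is a mixture of at most $WW'$ product distributions, the form used in variational synthesis [2].

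## 4 Theory

### 4.1 The gain compounds across rounds

We allow synthesis to be imperfect. It has *relative error* $\zeta$ if each library actually made, $\tilde p_k$, satisfies $|\tilde p_k(x)-p_k(x)|\le\zeta p_k(x)$ for all $x$. The learner does not know $\tilde p_k$.

**Theorem 1 (Upper bound).** *Let $0<\delta<1$, $\zeta\le1/2$ and $CR\log(2R/\delta)\le n\le N$. Fix any $g^*\in\mathcal F$, and put*
$$H=\log\frac1{w(g^*)},\qquad \gamma=C\left(\frac{H+\log(2/\delta)}{n}+\zeta^2\right).$$
*With probability at least $1-\delta$, the campaign of Section 3 satisfies*
$$\|\hat f-f\|^2\le 6\|g^*-f\|^2+\frac{\pi}{\delta}\,\gamma^R+\gamma\left(\sigma^2+\frac nN\right).\tag{5}$$

The proof is in Appendix A.2. The algorithm does not need to know $g^*$, $\pi$, $\sigma$ or $\zeta$.

The main observation is that one trial is as useful for training as one fully sequenced cell, up to a constant, whatever the reference. The reference only sets the price of a trial, which is about $\sigma^2+\|h-f\|^2$ reads. A better reference buys more trials, and more trials give a better reference.

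In (5), $n$ is the *total* number of reads. It is not divided by $R$, because the description length $H$ is paid only once over the whole campaign. Resynthesis also corrects errors in the library model. Their contribution falls from order $\pi\zeta^2$ after one round to order $\pi(C\zeta^2)^R+\zeta^2(\sigma^2+n/N)$ after $R$ rounds.

In the well-specified binary case, the training objective of [1] can replace (4). That objective is the log likelihood: a read cell contributes $\log p_g(y\mid x)$, and an unread cell from library $k$ contributes $\log\sum_x p_g(y\mid x)p_k(x)$.

**Proposition 1 (Likelihood training).** *Use the libraries (2), with exact synthesis and any adaptively chosen references. Suppose $f\in\mathcal F$ and $|\mathcal F|\le e^H$. With probability at least $1-\delta$, for every $S$, any maximizer $\hat g\in\mathcal F$ of the likelihood of the first $S$ trials satisfies*
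$$\|\hat g-f\|^2\le 32\,(H+\log(1/\delta))/S.$$

The proof is in Appendix A.3. Retraining once per round therefore gives the same kind of contraction, with $H$ paid in each round.

### 4.2 Repeated assays remove the noise term

Suppose a cell, or its clone, can be assayed several times before it is read, with outcomes that are independent given $x$. Averaging $T$ assays divides $\sigma^2$ by $T$. Doing so for every cell would multiply the cost of the screen by $T$, which may be as large as $1/\varepsilon$. We avoid this by discarding each cell as soon as it is clear that it will not be read.

**Theorem 2 (Any noise level).** *Assume exact synthesis and repeatable assays, and let $CR\log(2R)\le n\le N$. There is a campaign with $R$ rounds, $O(\log 2N)$ libraries per round, at most $n$ reads and at most $CN\log^3(2N)$ assays with the following property. For any $g^*\in\mathcal F$, with $H=\log(1/w(g^*))$, with probability at least $3/4$,*
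$$\|\hat f-f\|^2\le6\|g^*-f\|^2+\pi\left(\frac{C(H+1)}{n}\right)^R+\frac{C(H+1)}{N}.$$

The proof is in Appendix A.4. Take $R=\lceil\log N\rceil$. Then $O(H+R\log 2R)$ reads give error of order $(H+1)/N$ in a well-specified model. This is the usual guarantee for sequencing all $N$ cells.

### 4.3 Optimality

The next result applies to all campaigns, with arbitrary libraries and unlimited computation. The hit counts of $K$ libraries can carry up to $K\log(N+1)$ nats without any sequencing, so we consider classes too large to be identified from counts alone.

**Theorem 3 (Lower bounds).** *Let $0<\pi\le1$ and $0<\varepsilon\le c\pi$, and suppose*
$$H\ge CKR^4\log(N+1)\log(1/\varepsilon).\tag{6}$$
*For each item below there are a distribution $p$ and a class of at most $e^H$ maps, with a binary assay and hit rates at most $\pi$, such that every campaign that learns the class to accuracy $\varepsilon$ obeys the stated bound.*

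- *(a)* $\displaystyle n\ge \frac{cH(\pi/\varepsilon)^{1/R}}{R^3\log(1/\varepsilon)+\log(N+1)}$.
- *(b) $n\ge cH\sigma^2/\varepsilon$. Here $\sigma^2\in[256\varepsilon,\pi]$ is given, and the class has noise variance at most $\sigma^2$.*
- *(c)* $N\ge cH/(\varepsilon\log(1/\varepsilon))$.
- *(d) If the campaign reads only hits, $n\ge cH\pi/(\varepsilon\log(1/\varepsilon))$.*
- *(e) If it decides whether to read each cell before seeing its outcome, $n\ge cH/(\varepsilon\log(1/\varepsilon))$.*

*Except in (b), the classes are noiseless, so the bounds also hold with repeated assays.*

The proof is in Appendix B. For (a), the active set is a union of motifs at $R+1$ different frequencies. Until the common motifs have been located, their hits swamp those of the rarer ones in any library. Each round can therefore uncover only one level.

Now let $R\le\log(1/\varepsilon)$ and $K\ge2R$, and assume (6). Theorem 1 with a uniform prior, together with parts (a)–(c), gives the worst-case cost of learning from a binary assay:
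$$\boxed{\,n\asymp H\left[\left(\frac\pi\varepsilon\right)^{1/R}+\frac{\sigma^2}{\varepsilon}\right],\qquad N\asymp\frac H\varepsilon\,}$$
The upper bounds hold up to constants. The lower bounds hold up to a factor $O(\log^4(1/\varepsilon)+\log N)$.

At $R=1$ this shows that the design of [1] is minimax optimal up to logarithms, even against other choices of library. Part (d) shows that its rule of reading only hits stops being optimal once there is a second round and $\sigma^2\ll\pi$. For a rough illustration, ignore constants and take $\pi/\varepsilon=10^4$ with a clean assay. One round needs $10^4H$ reads, two rounds need $100H$, and four need $10H$.

### 4.4 The cost for a given model class

Theorem 3 concerns the hardest classes. With logarithmically many rounds we can treat each class separately. Let $H(\varepsilon)$ be the logarithm of the largest number of maps in the class whose pairwise squared distances all exceed $\varepsilon$.

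**Theorem 4 (Metric entropy).** *Fix any $p$, any class of maps for a binary assay, and $0<\varepsilon<1$.*

- *(i) Every campaign that learns the class to accuracy $\varepsilon$, assaying each cell once, has*
$$n\ge\frac{H(4\varepsilon)-\log2}{\log(N+1)}-K.$$
- *(ii) Suppose the class is noiseless, or assays can be repeated. Then it can be learned to accuracy $\varepsilon$ in $R=\lceil\log(1/\varepsilon)\rceil$ rounds with*
$$n\le C\,\big(H(\varepsilon/8)+R\log 2R\big).$$
*In the noiseless case, $K=2R$ and $N=O((H(\varepsilon/8)+1)/\varepsilon)$ suffice.*

The proofs are in Appendices B.1 and A.5. Both parts apply to every noiseless class. For such a class, the sequencing cost of learning the map equals the number of bits needed to describe it, up to logarithmic terms.

## 5 Discussion

We have determined how far the joint design of synthesis, sorting and training can accelerate learning from a screen. The factor $1/\pi$ identified in [1] is all that one round can guarantee. Further rounds compound the gain until it reaches the inverse noise variance of the assay. Repeated assays remove that limit too, leaving only the description length of the map.

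**Limitations and assumptions.** The results are statistical, and we have not tested the method experimentally. The update (4) ranges over the whole model class, norms under $p$ are treated as computable, and the constants are not optimized. Our model of synthesis error is multiplicative, so it excludes contamination by sequences that a library was designed to omit. Theorem 2 averages away independent assay noise, but not persistent differences between cells with the same sequence. Polylogarithmic gaps remain between the upper and lower bounds.

**Future directions.** A synthesizer can make only mixtures with a limited number of components. It would be useful to know how the cost depends on that number when the model is a neural network. It is also open how the exponent $1/R$ changes when $p$ is unknown and must be learned from the same reads.

---

# Supplementary Materials

Besides the inequalities of Hoeffding and Fano, we use three standard facts.

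- **Ville's inequality.** A nonnegative supermartingale started at $M_0$ ever exceeds $M_0/\delta$ with probability at most $\delta$.
- **Chernoff bounds.** Let $V$ be a sum of independent $[0,1]$ variables with mean $\mu$. Then $\mathbb P(V\le\mu/2)\le e^{-\mu/8}$, and $\mathbb P(V\ge2\mu')\le e^{-\mu'/3}$ for every $\mu'\ge\mu$.
- **Varshamov–Gilbert bound** [19, Lemma 2.9]. For $m\ge8$ there are at least $2^{m/8}$ binary vectors of length $m$ with pairwise Hamming distance at least $m/8$.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Let $\phi(u)=|2u-1|$ and $\theta_\pm(u)=\max\{\pm(2u-1),0\}$. Apply the identity $(s-t)^2=(|s|-|t|)^2+2(|st|-st)$ to $s=2u-1$ and $t=2v-1$. This gives
$$(u-v)^2=\theta_+(u)\theta_-(v)+\theta_-(u)\theta_+(v)+\tfrac14(\phi(u)-\phi(v))^2 .$$
Let $\phi^j$ be the $j$-fold iterate of $\phi$. For $0\le j<J$ and each sign, set
$$a_{j,\pm}(u)=\tfrac12\,4^{-j}\theta_\pm(\phi^j(u)),\qquad q_{j,\pm}(v)=\theta_\mp(\phi^j(v)).$$
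Add one constant pair, $a=\frac124^{-J}$ and $q=1$. Iterating the identity $J$ times yields
$$2\kappa(u,v)=(u-v)^2+4^{-J}\big[1-(\phi^J(u)-\phi^J(v))^2\big],$$
which implies (1). Since $\theta_++\theta_-\le1$, we have $\sum_ka_k\le\frac12\sum_{j\ge0}4^{-j}<1$. ∎

### A.2 Proof of Theorem 1

Write $\mathbb E_s$ for expectation given everything before trial $s$, including the libraries actually made. If trial $s$ has reference $h$, put
$$A=\|g^*-f\|^2,\qquad e_s=\sum_gw_s(g)\|g-f\|^2,\qquad Z_s=\mathbb E[(Y-h(X))^2]=\sigma^2+\|h-f\|^2 .$$

**Step 1: one trial.** Synthesis error multiplies the law (3) by a factor in $[1-\zeta,1+\zeta]$. By (1), the probability $\rho$ that the trial makes a read satisfies
$$Z_s/4\le\rho\le Z_s+\lambda.\tag{7}$$
Also by (1), $\kappa(h(x),y)=0$ only if $y=h(x)$, and $(y-h(x))^2/\kappa(h(x),y)\le2$ otherwise. With the Cauchy–Schwarz inequality, this gives
$$\big|\mathbb E_s\xi_s(u)-\langle u,f-h\rangle\big|\le\zeta\|u\|\sqrt{Z_s},\qquad \mathbb E_s[\xi_s(u)^2]\le3\|u\|^2.\tag{8}$$
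The first two terms of $\Delta_s(g)$ sum to $\langle g-\bar g_s,\,g+\bar g_s-2h\rangle$, which is at most $2\|g-\bar g_s\|$ in absolute value. Therefore
$$\mathbb E_s[\Delta_s(g)^2]\le36\|g-\bar g_s\|^2.\tag{9}$$

**Step 2: cumulative error.** Define
$$V_s=\|g^*-\bar g_s\|^2+\sum_gw_s(g)\|g-\bar g_s\|^2=\sum_gw_s(g)\|g-g^*\|^2\le2A+2e_s .$$
Since $\xi_s$ is linear, $\sum_gw_s(g)\xi_s(g-\bar g_s)=0$. So (8) implies
$$\mathbb E_s\Big[\Delta_s(g^*)-\sum_gw_s(g)\Delta_s(g)\Big]\le A-e_s+2\zeta\sqrt{V_sZ_s}\le A-e_s+\frac{V_s}8+8\zeta^2Z_s.\tag{10}$$

Let $\Phi_s=\log(1/w_s(g^*))\ge0$, so that $\Phi_1=H$. By (4),
$$e^{\Phi_{s+1}-\Phi_s}=e^{\psi(\eta\Delta_s(g^*))}\cdot\sum_gw_s(g)e^{-\psi(\eta\Delta_s(g))}.$$
For all real $v$ we have $e^{\pm\psi(v)}\le1\pm v+v^2$. Apply Cauchy–Schwarz to the square roots of the two factors, then this bound, then $1+t\le e^t$. Using (9), (10) and $36\eta=1/8$,
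$$\log\mathbb E_s\,e^{(\Phi_{s+1}-\Phi_s)/2}\le\frac\eta2\Big(A-e_s+\frac{V_s}4+8\zeta^2Z_s\Big)\le\frac\eta4\big(3A-e_s+16\zeta^2Z_s\big).$$
Hence
$$\exp\Big(\tfrac12\Phi_{S+1}+\tfrac\eta4\sum_{s\le S}(e_s-3A-16\zeta^2Z_s)\Big)$$
is a supermartingale in $S$, started at $e^{H/2}$. By Ville's inequality, with probability at least $1-\delta/3$, for all $S$,
$$\sum_{s\le S}e_s\le3AS+576\big(H+2\log(3/\delta)\big)+16\zeta^2\sum_{s\le S}Z_s.\tag{11}$$

**Step 3: the number of trials.** The campaign has $R+1$ stages, namely the $R$ rounds and the final return. Stage $t$ has a quota of $\nu_t\ge\nu$ reads, a read probability $\rho_t$ per trial, and $S_t$ trials. Given the start of the stage, its read indicators are independent.

Suppose $\rho_t>0$. By the Chernoff bounds, the quota is met within $\lfloor\nu_t/(2\rho_t)\rfloor$ trials with probability at most $e^{-\nu_t/6}$. It is still unmet after $\lfloor3\nu_t/\rho_t\rfloor$ trials with probability at most $e^{-\nu_t/4}$. If $\rho_t=0$, the stage is never completed. By the assumption on $n$, with probability at least $1-\delta/3$,
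$$S_t\rho_t\le3\nu_t\ \text{ for every stage begun},\qquad S_t\rho_t\ge\nu_t/2\ \text{ for every stage completed}.\tag{12}$$

Let $d_t=\|h_t-f\|^2$, and let $\Lambda_t$ be the sum of $e_s$ over stage $t$. Given the past, $d_{t+1}$ has mean $\Lambda_t/S_t$. Write $d_{t+1}=\chi_t\Lambda_t/S_t$, taking $\chi_t=1$ if $\Lambda_t=0$ or if $h_{t+1}$ is never drawn. Each $\chi_t$ has conditional mean one. By Markov's inequality, with probability at least $1-\delta/3$,
$$\prod_{t<R}\chi_t\le3/\delta.\tag{13}$$

**Step 4: contraction.** Assume (11)–(13), and let $S$ now be the total number of trials. By (7) and (12), $\sum_sZ_s\le12n$. Therefore
$$\sum_{s\le S}e_s\le3AS+D,\qquad D=576\big(H+2\log(3/\delta)\big)+192\zeta^2n .$$
By convexity, $\|\hat f-f\|^2\le3A+D/S$. Choose the constant in $\gamma$ so that $\gamma\ge108D/n$. If $3AS\ge D$ or $S=N$, then (5) follows at once. Otherwise every stage is completed and $\sum_t\Lambda_t\le2D$.

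Put $b=\sigma^2+\lambda$. We claim that
$$\min_{t\le R}d_t\le b+\frac{3\pi}\delta\Big(\frac{64D}n\Big)^{R-1}.\tag{14}$$
Since $d_1=\|f\|^2\le\pi$, we may assume that $R\ge2$ and that every $d_t$ exceeds $b$. Then $\rho_t\le2d_t$ by (7), so $S_t\ge\nu/(4d_t)$ by (12). It follows that
$$d_{t+1}\le\chi_t\,\frac{4\Lambda_t}{\nu}\,d_t .$$
We have $(R-1)\nu\ge n/8$. The inequality of arithmetic and geometric means gives
$$\prod_{t<R}\frac{4\Lambda_t}\nu\le\Big(\frac{8D}{(R-1)\nu}\Big)^{R-1}\le\Big(\frac{64D}n\Big)^{R-1}.$$
Together with (13), this proves (14).

Finally, let $\hat t\le R$ be the stage with the most trials. By (12), $\rho_{\hat t}\le3\nu/S_{\hat t}\le3\nu/S_t\le6\rho_t$ for every $t\le R$. The last stage has quota at least $n/3$, so
$$S\ge\frac n{6\rho_{\hat t}}\ge\frac{n}{36\,(b+\min_td_t)}.$$
Using (14) and $\lambda\le n/N$,
$$\frac DS\le\frac{72D}n\Big(\sigma^2+\frac nN\Big)+\frac\pi\delta\Big(\frac{108D}n\Big)^R .$$
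This proves (5). ∎

### A.3 Proof of Proposition 1

Let $P_g$ be the law of the observation in one trial, given the past, when the true map is $g$. It reads $(x,1)$ with probability $p(x)g(x)(1-h(x))^2/2$, and $(x,0)$ with probability $p(x)(1-g(x))h(x)^2/2$.

Keep only these outcomes. Use $|\sqrt u-\sqrt v|\ge|u-v|/2$ on $[0,1]$, and $(1-h)^2+h^2\ge1/2$. This gives
$$\sum\big(\sqrt{P_g}-\sqrt{P_f}\big)^2\ge\|g-f\|^2/16,\qquad\text{so}\qquad \mathbb E_{P_f}\sqrt{P_g/P_f}\le e^{-\|g-f\|^2/32}.$$
Let $L_S(g)$ be the likelihood ratio of $g$ to $f$ after $S$ trials. Then $L_S(g)^{1/2}e^{S\|g-f\|^2/32}$ is a supermartingale started at one. By Ville's inequality and a union bound, with probability at least $1-\delta$ it is at most $e^H/\delta$ for all $g$ and $S$. A maximizer has $L_S(\hat g)\ge1$, and the claim follows. ∎

### A.4 Proof of Theorem 2

Let $T$ be the power of two with $N/n\le T<2N/n$. Write $\bar y_t$ for the mean of the first $t$ assays of a cell.

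Consider first an ideal campaign that runs Section 3 on the outcome $\bar y_T$, with the functions of Lemma 1. This outcome has mean $f(x)$ and variance at most $n/N$. Theorem 1 with $\delta=1/12$ gives the stated error bound with probability at least $11/12$. It remains to reproduce the ideal campaign with few assays.

**The discarding rule.** For a cell from library $k$, draw $U$ uniformly from $(0,1)$. The ideal campaign reads the cell if $U\le q_k(\bar y_T)$. Put $r_t=\sqrt{\ell/t}$ with $\ell=C\log(2N)$. After $t=1,2,4,\dots,T/2$ assays, discard the cell if
$$U>\max\{q_k(v):v\in[0,1],\ |v-\bar y_t|\le2r_t\}.$$
Otherwise assay it $t$ more times. A cell that reaches $T$ assays is treated as in the ideal campaign.

**Correctness.** Call a cell *typical* if $|\bar y_t-f(x)|\le r_t$ for $t=1,2,4,\dots,T$. By Hoeffding's inequality and a union bound, all cells of the ideal campaign are typical with probability at least $11/12$. A typical cell has $|\bar y_T-\bar y_t|\le2r_t$, so it is discarded only if it would not have been read. On this event the two campaigns make the same reads and return the same estimate.

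**Cost.** Consider a trial of the ideal campaign, with reference $h$ and read probability $\rho$. By (1), $\|h-f\|^2\le2\rho$. A typical cell survives the check at $t$ only if $U\le q_k(v)$ for some $v$ within $3r_t$ of $f(x)$. Since $a_k(u)q_k(v)\le\kappa(u,v)$, the probability that the trial has such a cell is at most
$$\sum_k\mathbb E_p\Big[a_k(h(X))\max_{|v-f(X)|\le3r_t}q_k(v)\Big]\le(2J+1)\big(\|h-f\|^2+9r_t^2+\lambda\big).$$
Surviving costs $t$ more assays. Sum over $t$ and use $\lambda T\le2$. The expected number of assays that the trial spends on a typical cell is at most
$$1+(2J+1)\big(2\rho T+9\ell\log_2T+2\big).$$

There are at most $N$ trials. The expected sum of $\rho$ over them is the expected number of reads, which is at most $n$. Since $nT<2N$, the expected total cost of typical cells is $O(N\log^3(2N))$.

Abort the campaign if it would use more than twelve times this bound. By Markov's inequality, this adds at most $1/12$ to the failure probability. The three failure probabilities sum to at most $1/4$. ∎

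### A.5 Proof of Theorem 4(ii)

Let $\mathcal F$ be a maximal subset of the class with pairwise squared distances exceeding $\varepsilon/8$, and give it the uniform prior. Each $f$ in the class has some $g^*\in\mathcal F$ with $6\|g^*-f\|^2\le3\varepsilon/4$ and $H\le H(\varepsilon/8)$.

Take $n$ to be a large constant multiple of $H(\varepsilon/8)+R\log2R$, and $N\ge n$ a large constant multiple of $(H(\varepsilon/8)+1)/\varepsilon$. In the noiseless case apply Theorem 1 with $\delta=1/2$ and the libraries (2). Otherwise apply Theorem 2. Since $e^{-R}\le\varepsilon$, the remaining error terms sum to at most $\varepsilon/4$. ∎

## B Proofs of the Lower Bounds

### B.1 Generating a campaign from lists, and proof of Theorem 4(i)

A campaign with a binary assay can be generated as follows. When library $k$ is synthesized, draw a list of $N$ independent cells from it, and let $M_k$ be its number of hits. As the campaign screens this library, show it outcomes from a uniformly random arrangement of $M_k$ ones and $N-M_k$ zeros. When it reads a cell with outcome $y$, return the sequence of the first unread list entry with outcome $y$.

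This has the correct law. The outcomes shown are independent with the right hit rate. Given the outcomes, the sequences returned are independent draws from $p_k(x\mid y)$.

Let $\omega$ collect the campaign's own randomness, the uniform variables used to draw the sequences in each list, and the permutations used for the arrangements. Its law does not depend on $f$.

Given $\omega$, the run is determined by at most $K$ hit counts and at most $n$ list positions. So there are at most $(N+1)^{K+n}$ possible outputs. Take $e^{H(4\varepsilon)}$ maps with pairwise squared distances exceeding $4\varepsilon$. Each output is within squared distance $\varepsilon$ of at most one of them. Summing their success probabilities gives
$$\tfrac12e^{H(4\varepsilon)}\le(N+1)^{K+n},$$
which is Theorem 4(i). ∎

### B.2 Proof of Theorem 3(a)

Suppose first that $(\pi/\varepsilon)^{1/R}<2^{15}$. Take $m=\lfloor H\rfloor$ sequences of mass $\pi/m$ each, put the remaining mass on one inactive sequence, and let the active set be any subset of the $m$ sequences. The Varshamov–Gilbert bound gives $H(4\varepsilon)\ge(m/8)\log2$. Theorem 4(i) and (6) then give $n\ge cH/\log(N+1)$, as required.

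From now on assume $(\pi/\varepsilon)^{1/R}\ge2^{15}$.

**The class.** Fix integers $m,b\ge1$ and $\ell\ge\log_2(256R^3)$, and put $L=\ell+Rb$. Let $p$ be uniform on $\mathcal X=[m]\times\{0,1\}^L$. We call $\{i\}\times\{0,1\}^L$ *block* $i$.

For $1\le j\le R+1$, a *level-$j$ motif* is the set of sequences in one block that share a given prefix of length $\ell+(j-1)b$. A motif at level $j\le R$ splits into $2^b$ motifs of the next level. Motifs at level $R+1$ are single sequences.

In each block $i$, draw independent uniform points $z_{i,1},\dots,z_{i,R+1}$. The point $z_{i,j}$ activates the level-$j$ motif that contains it. Let $f$ be the indicator of the union of the activated motifs. Its hit rate is at most $2^{1-\ell}$.

**A batch game.** A *strategy* plays $R$ rounds. In round $r$ it names two sets $Q_r^0,Q_r^1\subseteq\mathcal X$ of any size, and is told the values of $f$ on $Q_r=Q_r^0\cup Q_r^1$. At the end it guesses the active set. The play is *legal* if, for every $r$ and $y$, the set $Q_r^y$ contains at most $n$ sequences with $f(x)=y$.

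**Lemma 2.** *Suppose $n\le2^bm/(64R^2)$. For any deterministic strategy, the probability that its play is legal and it misclassifies fewer than $m/4$ sequences is at most $(2R+1)e^{-m/(256R^2)}$.*

*Proof.* We reveal extra information as the game proceeds, and mark each block as open or closed. Before round $r$, for $r=1,\dots,R+1$, we maintain the following.

- In a closed block, all points $z_{i,j}$ are revealed. In an open block, those with $j<r$ are revealed.
- Each open block has a known subset $U_i$. It is a union of level-$r$ motifs, covers at least half the block, and avoids the motifs activated by the revealed points.
- Given everything revealed, the points $z_{i,j}$ with $i$ open and $j\ge r$ are independent and uniform on $U_i$.
- Everything the strategy has seen is determined by what has been revealed.

Initially every block is open and $U_i$ is the whole block.

In round $r$, let $B_i$ be the union of the level-$(r+1)$ motifs in $U_i$ that meet $Q_r$, and put $\tau_i=|B_i|/|U_i|$. These are determined before anything new is revealed. Now reveal $z_{i,r}$, and let $I_i$ be the motif it activates. Close block $i$ if $\tau_i>1/(4R)$, or if some $z_{i,j}$ with $j>r$ lies in $B_i\cup I_i$. Otherwise remove $B_i\cup I_i$ from $U_i$.

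The four properties are preserved. An open block loses at most a fraction $1/(4R)+2^{-\ell}\le1/(2R)$ of its sequences per round. Its hidden points are independent and uniform on the new $U_i$. The motifs they activate lie inside the new $U_i$, which is disjoint from $Q_r$, so they do not affect the answers.

Put $\Theta=m/(16R^2)$, so that $2^{-b}n\le\Theta/4$. Below, $U_i$ denotes the set before the round, and sums run over the blocks open before the round.

*A legal round has $\sum_i\tau_i\le\Theta$, except with small probability.* Let $\tau_i^y$ be the average of $\min\{1,2^{-b}|Q_r^y\cap I|\}$ over the level-$r$ motifs $I\subseteq U_i$. Then $\tau_i\le\tau_i^0+\tau_i^1$.

The set $U_i$ contains at least $2^{\ell-1}$ level-$r$ motifs, and at most $R+1$ of them contain an active sequence. In a legal round $Q_r^0$ has at most $n$ inactive sequences, so
$$\sum_i\tau_i^0\le2^{1-\ell}\big(2^{-b}n+(R+1)m\big)\le\Theta/2 .$$
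The variables $\min\{1,2^{-b}|Q_r^1\cap I_i|\}$ are conditionally independent, with means $\tau_i^1$. Every sequence in $I_i$ is active, so in a legal round these variables sum to at most $2^{-b}n\le\Theta/4$. If $\sum_i\tau_i^1>\Theta/2$, the Chernoff bound gives this probability at most $e^{-\Theta/16}$. Hence
$$\mathbb P\Big(\text{round } r\text{ is legal and }\sum_i\tau_i>\Theta\Big)\le e^{-\Theta/16}.$$

*If $\sum_i\tau_i\le\Theta$, few blocks close.* At most $4R\Theta$ blocks have $\tau_i>1/(4R)$. The other reason for closing occurs independently across blocks, with probability at most $R(\tau_i+2^{1-\ell})$ in block $i$. These probabilities sum to at most $2R\Theta$. So more than $4R\Theta$ blocks close for this reason with probability at most $e^{-2R\Theta/3}\le e^{-\Theta/16}$.

*The final guess.* Outside an event of probability $2Re^{-\Theta/16}$, a legal play closes at most $8R^2\Theta=m/2$ blocks. In each block still open, $z_{i,R+1}$ is the only active sequence in the final $U_i$. The guess is therefore correct on $U_i$ with probability at most $1/|U_i|\le1/4$, independently across blocks.

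If at least $m/2$ blocks are open, Hoeffding's inequality shows that at least $m/4$ of them contain an error, except with probability $e^{-m/16}\le e^{-\Theta/16}$. Adding the failure probabilities proves the lemma. ∎

**From campaigns to strategies.** Use the lists of Appendix B.1 and fix $\omega$. For a given $f$, define the *record* of the run to consist of:

- the hit count $M_k$ of each library;
- for each library $k$, round $r$ and outcome $y$, the position $P_{k,r,y}$ of the last entry of list $k$ with outcome $y$ that has been read by the end of round $r$, or zero if there is none.

There are at most $(N+1)^{3KR}$ possible records.

Let $Q_r^y$ be the set of sequences in the first $P_{k,r,y}$ entries of list $k$, taken over all $k$. Every entry with outcome $y$ in these prefixes has been read. So these sets form a legal play.

Given the record and the values of $f$ on $Q_1,\dots,Q_{r-1}$, we can replay the first $r-1$ rounds of the campaign. This determines the libraries of round $r$, the sequences in their lists, and hence $Q_r^0$ and $Q_r^1$. After round $R$ it determines $\hat f$, and we guess the set $\{\hat f\ge1/2\}$. Each record thus defines a deterministic strategy, which we let act arbitrarily if the replay becomes inconsistent. The strategy of the true record plays legally and reproduces the campaign's output.

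Misclassifying at least $m/4$ sequences forces $\|\hat f-f\|^2\ge2^{-L}/16$. Apply Lemma 2, take a union bound over records, and average over $\omega$. If $n\le2^bm/(64R^2)$, then
$$\mathbb P\big(\|\hat f-f\|^2<2^{-L}/16\big)\le(N+1)^{3KR}(2R+1)e^{-m/(256R^2)}.\tag{15}$$

**Choice of parameters.** Take $\ell=\lceil\log_2(256R^3/\pi)\rceil$, so that the hit rate is at most $\pi$. Let $b$ be the largest integer with $2^{-\ell-Rb}\ge32\varepsilon$. Then $2^{-L}/16>\varepsilon$, and
$$2^{b+1}>\Big(\frac{\pi}{2^{14}R^3\varepsilon}\Big)^{1/R}\ge2^{-14}\Big(\frac\pi\varepsilon\Big)^{1/R}.$$
In particular $b\ge1$.

Take $m=\lfloor H/(2R\log(1/\varepsilon))\rfloor$. Since $2^L\le1/\varepsilon$, the class has at most $2^{Lm(R+1)}\le e^H$ members. By (6), the right side of (15) is less than $1/2$. A campaign that learns the class must therefore have
$$n>\frac{2^bm}{64R^2}\ge\frac{cH(\pi/\varepsilon)^{1/R}}{R^3\log(1/\varepsilon)}.\qquad∎$$

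### B.3 Proof of Theorem 3(b)

Take $m=\lfloor H\rfloor$ sequences of mass $\sigma^2/m$ each, and put the remaining mass on one inactive sequence. Let $\beta=4\sqrt{\varepsilon/\sigma^2}\le1/4$. Set $f_\theta(i)=\frac12+\beta\theta_i$, where $\theta$ is uniform on a Varshamov–Gilbert subset of $\{-1,1\}^m$. The hit rate and noise variance are at most $\sigma^2$. Distinct maps have squared distance at least $\sigma^2\beta^2/2=8\varepsilon$.

Reveal each count $M_k$ when its library is made. Each count contributes at most $\log(N+1)$ to the mutual information with $\theta$. Given the counts, the screened outcomes contribute nothing more.

Given $\theta$ and the past observations, a read is a fresh draw from $p_k(x\mid y)$. Compare this with the same distribution at $\beta=0$. Whatever the library, the density ratio lies between $\frac{1-2\beta}{1+2\beta}$ and $\frac{1+2\beta}{1-2\beta}$, and so is within $8\beta$ of one. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, hence at most $64\beta^2$. The chain rule gives
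$$I(\theta;\text{observations})\le K\log(N+1)+64\beta^2n .$$
An estimate with squared error at most $\varepsilon$ identifies $\theta$. By Fano's inequality, the left side is therefore at least $(m/16-1)\log2$. With (6), this gives $n\ge cH\sigma^2/\varepsilon$. ∎

### B.4 Proof of Theorem 3(c), (d) and (e)

**Lemma 3.** *Each of $m$ blocks of $M\ge32$ points contains one special point, chosen uniformly and independently. A deterministic procedure makes at most $mM/16$ adaptive queries asking whether a point is special, and then names one point per block. It is right in at least $3m/4$ blocks with probability at most $2^{-3m/4}$.*

*Proof.* Count the named points as further queries, and skip repeated queries. There are at most $mM/8$ queries in all. Put $k=\lceil3m/4\rceil$. A configuration on which the procedure succeeds is determined by the times of its first $k$ positive answers and the other $m-k$ special points. The success probability is therefore at most
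$$\binom{\lfloor mM/8\rfloor}{k}M^{-k}\le\Big(\frac{em}{8k}\Big)^k\le2^{-k}.\qquad∎$$

In all three parts take $m=\lfloor H/\log(1/\varepsilon)\rfloor$. We condition on the randomness that does not depend on $f$, apply the lemma, and average.

**Part (c).** Let $M=\lfloor1/(16\varepsilon)\rfloor$, let $p$ be uniform on the $mM$ points, and let the special points be the active ones. The class has $M^m\le e^H$ members and hit rate $1/M\le\pi$.

If $\|\hat f-f\|^2\le\varepsilon$, rounding $\hat f$ misclassifies at most $4\varepsilon mM\le m/4$ points. It therefore identifies the special point in at least $3m/4$ blocks. Each screened cell can be simulated with one query. Lemma 3 gives $N>mM/16$.

**Part (e).** Use the same class. The outcomes of the cells that will not be read can be generated from one hit count per library, as in Appendix B.1. Each cell that will be read needs one query. If $n\le mM/16$, a union bound over the hit counts limits the success probability to $(N+1)^K2^{-3m/4}$. By (6) this is less than $1/2$. Hence $n>mM/16$.

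**Part (d).** Let $M=\lfloor\pi/(16\varepsilon)\rfloor$. Give each of the $mM$ points mass $\pi/(mM)$, and put the remaining mass on a sequence known to be inactive. Let every point in the blocks be active *except* the special ones. As before, accuracy $\varepsilon$ identifies at least $3m/4$ special points.

Given the hit counts, a read of a hit can be simulated by querying the entries of the list in order until the next active one appears. Every point queried is either one of the hits that are read or one of the $m$ special points. So there are at most $n+m$ distinct queries. For incorrect counts, we stop the simulation if it would exceed this number.

The union bound of part (e) now gives $n+m>mM/16$. Since $M\ge32$, it follows that
$$n>\frac{mM}{32}\ge\frac{cH\pi}{\varepsilon\log(1/\varepsilon)}.\qquad∎$$
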